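# Convergence of the Modified Newton-PAGSOR Method Without a Hölder Condition: Universal and Order-Optimal Radii

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Newton-PAGSOR (MN-PAGSOR) method solves complex differentiable systems whose Jacobian matrices have the form $W+\mathrm iT$, with $W$ symmetric positive definite and $T$ symmetric positive semi-definite throughout a convex domain. Its known convergence theorem needs a Hölder constant, an inner iteration that contracts the Euclidean norm, and sufficiently many inner steps. We remove all three requirements. If the inner iteration converges at the solution, then the method converges, with any positive numbers of inner steps, from a fixed fraction of the largest energy-norm ball about the solution that lies in the domain. The fraction depends only on the relaxation parameters and a spectral bound, and one problem-independent choice of parameters gives $1/12$. For this choice, with the Euclidean unit ball about the solution as the domain, we determine the worst-case convergence radius up to an absolute factor. Its order is $\kappa^{-1/2}$ when the first half-step uses one inner step, and at best $\kappa^{-1/4}$, where $\kappa$ is the condition number of $W+T$ at the solution. We also prove a semilocal theorem. Finally, we show that a decreasing diagonal shift yields convergence from every point of that ball, at a cost logarithmic in $\kappa$.

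**Keywords** Complex symmetric Jacobian matrix · Modified Newton-PAGSOR method · Convergence radius · Carathéodory inequality · Semilocal and global convergence

**Mathematics Subject Classification** 65H10 · 65F10 · 65H20

## 1 Introduction

We study the nonlinear system

$$F(u)=0,\qquad F:\mathbb D\subset\mathbb C^n\to\mathbb C^n, \tag{1}$$

where $\mathbb D$ is open and convex, $F$ is continuously differentiable in the complex sense, and

$$F'(u)=W(u)+\mathrm iT(u) \tag{2}$$

with $W(u)$ real symmetric positive definite and $T(u)$ real symmetric positive semi-definite. Discretized reaction-diffusion equations with complex coefficients are typical examples. For large $n$, the Newton equations are solved only approximately [5]. Work can also be saved by using each Jacobian twice, as in the modified Newton method [4],

$$v_k=u_k-F'(u_k)^{-1}F(u_k),\qquad u_{k+1}=v_k-F'(u_k)^{-1}F(v_k).$$

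Generalized successive overrelaxation (GSOR) [3, 21] is a convenient inner solver, because it needs only real positive definite solves. It has been preconditioned [13], given a second relaxation parameter [7], and combined in both ways in the PAGSOR method [14]. Inner-outer schemes built on these and on Hermitian/skew-Hermitian splittings are analyzed in [2, 10, 15, 20, 24] under Lipschitz or Hölder conditions.

Ma, Wu and Song [16] introduced the MN-PAGSOR method and proved its local convergence to a solution $u_*$. Their Theorem 1 assumes that $\|W(u_*)\|,\|T(u_*)\|\le\delta$, that $\|F'(u_*)^{-1}\|\le\gamma$, and that $F'$ satisfies a Hölder condition at $u_*$ with constant $K$ and exponent $p$. The inner iteration matrix at $u_*$ must have Euclidean norm $\theta<1$. The lower limit $\nu_*$ of the inner step counts must satisfy $2\delta\gamma[(1+\tau)\theta]^{\nu_*}<1$ for some $\tau>0$. The resulting radius $r$ obeys $4\gamma Kr^p<1$, among other restrictions. Semilocal convergence is left there as an open problem.

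Our starting point is that the setting (1)–(2) already controls the variation of $F'$. The Jacobian is holomorphic and has positive semi-definite real and imaginary parts, so Carathéodory's inequality bounds its variation in terms of the distance to $\partial\mathbb D$ alone. There is no real analogue: $\arctan(Nx)$ has positive derivative on $\mathbb R$, yet its Newton radius is $O(1/N)$. In the setting (1)–(2) we prove the following.

- If the inner iteration matrix at $u_*$ has spectral radius below one, then the method converges for arbitrary positive inner counts, from a region that involves none of $\delta,\gamma,K,p,n$ (Theorem 1). For the standard parameters (6) below, the region contains the largest energy-norm ball about $u_*$ in $\mathbb D$, scaled by $1/12$ (Theorem 2).
- For the standard parameters on the unit ball, we give matching upper and lower bounds on the worst-case Euclidean radius (Theorem 3). With $O(\log\kappa)$ inner steps in the first half-step, its order is $\kappa^{-1/4}$. On the same class, [16] guarantees only $O(\kappa^{-1})$, and the affine invariant majorant theorems [8, 9], used in the Euclidean norm, only $O(\kappa^{-1/2})$.
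- A test at the initial guess guarantees both existence of a solution and convergence (Theorem 4).
- With the standard parameters and a decreasing diagonal shift, the method converges from every point of any Euclidean ball about $u_*$ that lies in $\mathbb D$ (Theorem 5 and Corollary 1).

Several tools are borrowed. The inequalities of Carathéodory and Harnack are classical [6], and bounds on the numerical range have been used to locate zeros and fixed points of holomorphic maps [11, 12]. The estimates we obtain from them are of the kind that is *assumed* in Smale's theory [23] and in the theory of self-concordant functions [1, 18]. For exact Newton steps, those theories also turn such estimates into a radius. Lemma 1(ii) uses the energy method for two-layer schemes [22], and the asymptotic rate is found as for Newton-SOR in [19, Sect. 10.3]. The shift adapts the decreasing-regularization scheme of Marteau-Ferey, Bach and Rudi [17] from convex minimization to equations on a domain with boundary.

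Section 2 describes the method, and Sect. 3 contains the local theory. Section 4 treats semilocal and global convergence. Section 5 applies the results to a test problem of [16], and Sect. 6 concludes.

## 2 The Modified Newton-PAGSOR Method

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $\mathbb N(w,r)$ is the open Euclidean ball with center $w$ and radius $r$. We identify $x+\mathrm iy\in\mathbb C^n$ with $(x^{\mathrm T},y^{\mathrm T})^{\mathrm T}\in\mathbb R^{2n}$. The parameters $\alpha,\beta,\omega$ are positive.

### 2.1 The PAGSOR Iteration Method

Write $(\omega-\mathrm i)(W+\mathrm iT)=\widetilde W+\mathrm i\widetilde T$, so that $\widetilde W=\omega W+T\succ0$ and $\widetilde T=\omega T-W$. Define

$$\widetilde A=\begin{pmatrix}\widetilde W&-\widetilde T\\ \widetilde T&\widetilde W\end{pmatrix},\qquad B=\begin{pmatrix}\widetilde W/\alpha&O\\ \widetilde T&\widetilde W/\beta\end{pmatrix},\qquad Q=I-B^{-1}\widetilde A .$$

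Starting from zero, $l$ PAGSOR steps for $\widetilde Az=g$ return $E_lg$, where

$$E_l=\sum_{j=0}^{l-1}Q^jB^{-1}=(I-Q^l)\widetilde A^{-1}. \tag{3}$$

A congruence by $\widetilde W^{-1/2}$ reduces the analysis to the case $\widetilde W=I$, $\widetilde T=S$, with $S$ real symmetric. Then $Q$ is orthogonally similar to the direct sum, over the eigenvalues $s$ of $S$, of

$$Q_s=\begin{pmatrix}1-\alpha&\alpha s\\-\beta(1-\alpha)s&1-\beta-\alpha\beta s^2\end{pmatrix}. \tag{4}$$

Put $a=2/\alpha-1$ and $b=2/\beta-1$. Part (i) of the next lemma is known [7, 14].

**Lemma 1** *Let $\widetilde W=I$ and $\widetilde T=S$.*

(i) *$\rho(Q)<1$ if and only if $a,b>0$ and $\rho(S)<\sqrt{ab}$.*

(ii) *Let $a,b>0$ and $\rho(S)\le\mu<\sqrt{ab}$, and set*

$$p_\pm=\frac{a+b}2\pm\sqrt{\frac{(a-b)^2}4+\mu^2},\qquad \vartheta=\Big(1-\frac{4p_-}{(p_++1+\mu)^2}\Big)^{1/2}. \tag{5}$$

*Then $P=2B-\widetilde A$ is symmetric and $0\prec p_-I\preceq P\preceq p_+I$. In the norm $\|z\|_P=(z^{\mathrm T}Pz)^{1/2}$ we have $\|Q\|_P\le\vartheta<1$.*

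*Proof* (ii) We have $P=\begin{pmatrix}aI&S\\S&bI\end{pmatrix}$, which gives the eigenvalue bounds. Also $Q=(P+\widetilde A)^{-1}(P-\widetilde A)$. For $y=z+Qz$, it follows that

$$P(Qz-z)=-\widetilde Ay,\qquad 2Pz=(P+\widetilde A)y .$$

Since $y^{\mathrm T}\widetilde Ay=\|y\|^2$, the first identity gives $\|Qz\|_P^2=\|z\|_P^2-\|y\|^2$. The second gives $4\|z\|_P^2\le(p_++1+\mu)^2\|y\|^2/p_-$. Together these prove (ii).

(i) Sufficiency follows from (ii). If $\rho(Q_s)<1$, then $\det Q_s<1$ and $\det(I+Q_s)>0$. These inequalities read $a+b>0$ and $ab>s^2$, which proves necessity. ∎

Hezari, Edalatpour and Salkuyeh [13] proposed the problem-independent choice

$$\omega=1,\qquad\alpha=\beta=2\sqrt2-2. \tag{6}$$

We call these the *standard parameters*. Put

$$\rho_0=3-2\sqrt2,\qquad\theta_l=l\rho_0^{\,l-1}\quad(l\ge1).$$

The sequence $\theta_l$ decreases, with $\theta_1=1$ and $\theta_2<0.3432$.

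**Lemma 2** *For the standard parameters and $\widetilde W=I$, we have $\rho(Q)=\rho_0$, $\|Q^l\|\le\theta_l$ and $\|E_l\|\le\sqrt2$ for all $l\ge1$.*

*Proof* Since $\widetilde W+\widetilde T=2T$ and $\widetilde W-\widetilde T=2W$, the eigenvalues of $S$ lie in $[-1,1]$. We have $1-\alpha=\rho_0$ and $\alpha^2=4\rho_0$. Thus $\det Q_s=\rho_0^2$ and $\operatorname{tr}Q_s=2\rho_0(1-2s^2)$, so $\rho(Q_s)=\rho_0$. By the Cayley–Hamilton theorem,

$$Q_s^l=\rho_0^{\,l-1}U_{l-1}(1-2s^2)\,Q_s-\rho_0^{\,l}U_{l-2}(1-2s^2)\,I, \tag{7}$$

where $U_j$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$. On $[-1,1]$ we have $|U_{l-1}|\le l$, with equality at the endpoints.

The singular values $\sigma_1\ge\sigma_2$ of $Q_s^l=(x_{ij})$ satisfy $\sigma_1\sigma_2=\rho_0^{2l}$ and

$$(\sigma_1-\sigma_2)^2=(x_{11}-x_{22})^2+(x_{12}+x_{21})^2\le16\,l^2\rho_0^{2l}(s^4+s^2)\le32\,l^2\rho_0^{2l}.$$

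Hence $\sigma_1\le\rho_0^l\big(\sqrt8\,l+\sqrt{8l^2+1}\big)\le(3+\sqrt8)\,l\rho_0^l=\theta_l$.

For $l\ge2$, (3) and $\|\widetilde A^{-1}\|\le1$ give $\|E_l\|\le1+\theta_2<\sqrt2$. For $l=1$, note that $a=b=\sqrt2$. The symmetric part of $B$ is then $(P+I)/2\succeq I/\sqrt2$, so $\|E_1\|=\|B^{-1}\|\le\sqrt2$. ∎

### 2.2 The MN-PAGSOR Method

Let $\widetilde F=(\omega-\mathrm i)F$, and let $\widetilde A(u),B(u),Q(u),E_l(u)$ be the matrices above, formed from $F'(u)$. Given positive integers $l_k$ and $m_k$, the method [16, Eq. (24)] is

$$u_{k+\frac12}=u_k-E_{l_k}(u_k)\widetilde F(u_k),\qquad u_{k+1}=u_{k+\frac12}-E_{m_k}(u_k)\widetilde F(u_{k+\frac12}). \tag{8}$$

Our results allow arbitrary $l_k,m_k\ge1$, so they cover every inner stopping rule that takes at least one step.

For $w\in\mathbb D$, define the *energy norm* and its dual by

$$\|v\|_w=\|\widetilde W(w)^{1/2}v\|,\qquad\|g\|_w'=\|\widetilde W(w)^{-1/2}g\|.$$

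We abbreviate $\|\cdot\|_{u_*}$ to $\|\cdot\|_*$. A number $R>0$ is *admissible at $w$* if $\{u:\|u-w\|_w<R\}\subset\mathbb D$. We also use

$$\xi_w(v)=\inf\{t>0:\ w+\zeta v\in\mathbb D\text{ for all }\zeta\in\mathbb C\text{ with }|\zeta|<1/t\}.$$

If $R$ is admissible at $w$, then $\xi_w(v)\le\|v\|_w/R$. If $\mathbb N(w,1)\subset\mathbb D$, then $\xi_w(v)\le\|v\|$.

With $L=\widetilde W(w)^{-1/2}$, replace $F$ by $v\mapsto LF(w+Lv)$. This preserves the structure (2) and maps the iterates (8) to the iterates of the new system. Afterwards $w=0$, $\widetilde W(0)=I$, and both norms at $w$ are Euclidean. We then say that the problem is *normalized at $w$*, and write $\xi$ for $\xi_w$.

When the problem is normalized at $u_*$, the iterates are the errors. By (3), each half-step takes the form

$$v-E_l(u)\widetilde F(v)=Q(u)^lv+E_l(u)Z(u,v),\qquad Z(u,v):=\widetilde F'(u)v-\widetilde F(v). \tag{9}$$

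## 3 Local Convergence of the MN-PAGSOR Method

**Assumption 1** The set $\mathbb D$ is open and convex, $F$ is holomorphic on $\mathbb D$, and (2) holds with real symmetric $W(u)\succ0$ and $T(u)\succeq0$ for every $u\in\mathbb D$.

This is the setting of [16, Sects. 1 and 2.2]. Holomorphy is not an additional requirement. The block form of the real Jacobian, on which both the method and the proofs in [16] rest, is precisely the system of Cauchy–Riemann equations.

Set

$$\chi(t)=\frac{1+t}{1-t},\qquad c_\omega=\frac{2\sqrt{1+\omega^2}}{1+\omega},$$

so that $c_\omega\le2$ and $c_1=\sqrt2$.

**Lemma 3** *Let Assumption 1 hold, and normalize at a point of $\mathbb D$. If $\xi(u)\le t<1$, then*

$$\chi(t)^{-1}I\preceq\widetilde W(u)\preceq\chi(t)I,\qquad\|\widetilde F'(u)-\widetilde F'(0)\|\le\frac{c_\omega t}{1-t}. \tag{10}$$

*If, in addition, $F(0)=0$ and $\xi(v)\le t'<1$, then*

$$\|Z(u,u)\|\le\frac{c_\omega t\,\|u\|}{2(1-t)^2},\qquad\|Z(u,v)\|\le c_\omega\Big(\frac t{1-t}+\frac{t'}{2(1-t')}\Big)\|v\|. \tag{11}$$

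*Proof* We may assume $t>0$. The function $J(\zeta)=F'(\zeta u)=\sum_{j\ge0}J_j\zeta^j$ is holomorphic for $|\zeta|<1/t$. Since $J$ is symmetric,

$$W(\zeta u)=\frac{J(\zeta)+J(\zeta)^*}2,\qquad T(\zeta u)=\frac{J(\zeta)-J(\zeta)^*}{2\mathrm i}.$$

For $x\ne0$, the function $x^*\widetilde W(\zeta u)x$ is therefore positive and harmonic in this disk. Harnack's inequality gives the first part of (10).

For $\varrho<1/t$ and $j\ge1$,

$$\varrho^jJ_j=\frac1\pi\int_0^{2\pi}W(\varrho\mathrm e^{\mathrm i\psi}u)\,\mathrm e^{-\mathrm ij\psi}\,\mathrm d\psi=\frac{\mathrm i}\pi\int_0^{2\pi}T(\varrho\mathrm e^{\mathrm i\psi}u)\,\mathrm e^{-\mathrm ij\psi}\,\mathrm d\psi .$$

Apply the Cauchy–Schwarz inequality and the mean value property, and let $\varrho\to1/t$. This gives

$$|x^*J_jy|\le2t^j\,(x^*Xx)^{1/2}(y^*Xy)^{1/2}\quad\text{for both }X=W(0)\text{ and }X=T(0).$$

Add $\omega$ times the first inequality to the second. Since $\omega W(0)+T(0)=I$, another use of Cauchy–Schwarz gives $(1+\omega)\|J_j\|\le2t^j$. Thus $C_j=(\omega-\mathrm i)J_j$ satisfies $\|C_j\|\le c_\omega t^j$, and summation proves the second part of (10).

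If $F(0)=0$, integration along the segment gives $\widetilde F(u)=\sum_{j\ge0}C_ju/(j+1)$. Hence

$$Z(u,u)=\sum_{j\ge1}\frac j{j+1}C_ju,\qquad\|\widetilde F(u)-\widetilde F'(0)u\|\le\frac{c_\omega t\,\|u\|}{2(1-t)} .$$

The first formula and $j/(j+1)\le j/2$ give the bound on $Z(u,u)$. The second, applied to $v$ and combined with (10), gives the bound on $Z(u,v)$. ∎

**Theorem 1** *Let Assumption 1 hold, let $F(u_*)=0$, and suppose that $\rho_*:=\rho(Q(u_*))<1$. Choose $\mu$ with $\rho(\widetilde W(u_*)^{-1}\widetilde T(u_*))\le\mu<\sqrt{ab}$. With $p_\pm$ and $\vartheta$ from (5), define*

$$\epsilon=\frac{(1-\vartheta)p_-}{8(p_++3)},\qquad c(\alpha,\beta,\mu)=\sqrt{\frac{p_-}{p_+}}\;\frac\epsilon{2+\epsilon}.$$

(i) *Let $R$ be admissible at $u_*$, and let $\|u_0-u_*\|_*\le c(\alpha,\beta,\mu)R$. Then, for all positive integers $l_k,m_k$, the iterates (8) lie in $\mathbb D$ and converge to $u_*$. After normalization at $u_*$, every half-step contracts the $P$-norm of the error by the factor $(1+\vartheta)/2$.*

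(ii) *Every sequence (8) that converges to $u_*$ satisfies*

$$\limsup_{k\to\infty}\|u_k-u_*\|^{1/k}\le\rho_*^{\,\nu},\qquad\nu=\liminf_{k\to\infty}\,(l_k+m_k), \tag{12}$$

*where the bound is $0$ if $\nu=\infty$.*

*Proof* Normalize at $u_*$, and let $P=2B(0)-\widetilde A(0)$.

(i) Put $t=\epsilon/(2+\epsilon)$ and $\mathbb K=\{v:\|v\|_P\le\sqrt{p_-}\,tR\}$. Then $u_0\in\mathbb K\subset\mathbb D$, and $\xi\le t$ on $\mathbb K$.

Let $u,v\in\mathbb K$, and write $\Delta X=X(u)-X(0)$. Lemma 3 gives

$$\|\Delta\widetilde A\|,\ \|\Delta\widetilde W\|,\ \|\Delta\widetilde T\|\le\epsilon,\qquad\|Z(u,v)\|\le2\epsilon\|v\|.$$

We have

$$2B(u)=\widetilde A(u)+\begin{pmatrix}a\widetilde W(u)&\widetilde T(u)\\ \widetilde T(u)&b\widetilde W(u)\end{pmatrix}$$

and $\max\{a,b\}\le p_+$. Therefore

$$2\|\Delta B\|\le(p_++2)\epsilon\le\frac{p_-(1-\vartheta^2)}8\le\frac12 .$$

It follows that $z^{\mathrm T}B(u)z\ge\frac12\|z\|_P^2+\frac12\|z\|^2-\|\Delta B\|\|z\|^2\ge\frac12\|z\|_P^2$, and so

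$$\|B(u)^{-1}g\|_P\le2\|g\|/\sqrt{p_-}. \tag{13}$$

Now $\Delta Q=B(u)^{-1}[\Delta B\,(I-Q(0))-\Delta\widetilde A]$, and $\|I-Q(0)\|_P\le2$. By (13),

$$\|\Delta Q\|_P\le\frac{2(p_++3)\epsilon}{p_-}=\frac{1-\vartheta}4,\qquad\|B(u)^{-1}Z(u,v)\|_P\le\frac{4\epsilon}{p_-}\|v\|_P\le\frac{1-\vartheta}4\|v\|_P .$$

With $q=(1+3\vartheta)/4$, we thus have $\|Q(u)\|_P\le q$ and $(1-\vartheta)/4=(1-q)/3$. By (3) and (9), for every $l\ge1$,

$$\|v-E_l(u)\widetilde F(v)\|_P\le\Big(q^l+\frac{1-q^l}3\Big)\|v\|_P\le\frac{1+2q}3\|v\|_P=\frac{1+\vartheta}2\|v\|_P .$$

Induction over the half-steps proves (i).

(ii) Fix $\varrho\in(\rho_*,1)$ and a norm $|\cdot|$ with $|Q(0)|<\varrho$. For large $k$ we have $|Q(u_k)|\le\varrho$, and $E_l(u_k)$ is bounded uniformly in $k$ and $l$. By (11), $|Z(u,v)|=O((|u|+|v|)|v|)$ near $0$. Applying (9) to both half-steps gives a constant $C$ such that

$$|u_{k+1}|\le(\varrho^{l_k}+C|u_k|)(\varrho^{m_k}+C|u_k|)\,|u_k| \tag{14}$$

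for large $k$. Let $k\to\infty$, and then let $\varrho\to\rho_*$. ∎

**Remark 1** For affine $F$ and constant counts $l,m$, the error is $Q^{k(l+m)}(u_0-u_*)$. Hence neither the hypothesis $\rho_*<1$ nor the bound (12) can be improved in general. The factor in [16] is at least $(2\delta\gamma)^2\theta^{2\nu_*}$, and this is at least $\rho_*^{\nu}$. By (14), the convergence has order three if $\varrho^{\min\{l_k,m_k\}}=O(\|u_k-u_*\|)$ for some $\varrho\in(\rho_*,1)$.

For the standard parameters, a direct argument gives a much larger constant.

**Theorem 2** *Let Assumption 1 hold, let $F(u_*)=0$, and use the standard parameters. Let $R$ be admissible at $u_*$, and suppose that*

$$\|u_0-u_*\|_*\le R/12 .$$

*Then, for all positive integers $l_k,m_k$, the iterates lie in $\mathbb D$ and satisfy $\|u_{k+1}-u_*\|_*\le0.99\,\|u_k-u_*\|_*$. The factor $0.99$ can be replaced by $2/3$ whenever $\|u_k-u_*\|_*\le R/20$. Moreover, (12) holds with $\rho_*^\nu=\rho_0^\nu<0.03$.*

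*Proof* Normalize at $u_*$. Suppose $\xi(u_k)\le t<1$, and write $\chi=\chi(t)$, $l=l_k$, $m=m_k$, $Q=Q(u_k)$ and $E_j=E_j(u_k)$.

Let $V=\operatorname{diag}(\widetilde W(u_k),\widetilde W(u_k))^{1/2}$. Then $Q=V^{-1}\hat QV$ and $E_j=V^{-1}\hat E_jV^{-1}$, where Lemma 2 applies to $\hat Q$ and $\hat E_j$. By (10), $\|V^{\pm1}\|\le\sqrt\chi$. Therefore

$$\|Q^j\|\le\chi\theta_j\quad(j\ge1),\qquad\|Q^iE_j\|\le\sqrt2\,\chi\quad(i\ge0,\ j\ge1).$$

Denote $\|u_k\|/R$, $\|u_{k+\frac12}\|/R$ and $\|u_{k+1}\|/R$ by $\eta$, $\eta'$ and $\eta''$. From (9) and (11),

$$\eta'\le\chi\Big(\theta_l+\frac t{(1-t)^2}\Big)\eta. \tag{15}$$

If $\eta'<1$, then the second half-step is defined, and

$$u_{k+1}=Q^{l+m}u_k+Q^mE_lZ(u_k,u_k)+E_mZ(u_k,u_{k+\frac12}).$$

Consequently,

$$\eta''\le\chi\Big(\theta_{l+m}+\frac t{(1-t)^2}\Big)\eta+\chi\Big(\frac{2t}{1-t}+\frac{\eta'}{1-\eta'}\Big)\eta'. \tag{16}$$

Here $\theta_l\le1$ and $\theta_{l+m}<0.3432$.

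If $\eta\le1/12$, take $t=1/12$. Then $\eta'\le1.3\,\eta$, and

$$\eta''\le\frac{13}{11}\Big[0.3432+\frac{12}{121}+1.3\Big(\frac2{11}+\frac{13}{107}\Big)\Big]\eta\le0.99\,\eta .$$

If $\eta\le1/20$, take $t=1/20$. Then $\eta'\le\frac76\eta$, and

$$\eta''\le\frac{21}{19}\Big[0.3432+\frac{20}{361}+\frac76\Big(\frac2{19}+\frac7{113}\Big)\Big]\eta\le\frac23\,\eta .$$

Induction, Lemma 2 and Theorem 1(ii) finish the proof. ∎

We now return to Euclidean balls. For $\kappa\ge1$, let $\mathcal F_\kappa$ be the class of maps, in any dimension, that satisfy Assumption 1 on $\mathbb D=\mathbb N(u_*,1)$, with $F(u_*)=0$ and $\operatorname{cond}(W(u_*)+T(u_*))\le\kappa$. Other radii reduce to this case by dilation.

Let $r(\kappa,l)$ be the largest $r\le1$ with the following property: for every $F\in\mathcal F_\kappa$, every $u_0\in\mathbb N(u_*,r)$, and all positive inner counts with $l_0=l$, the iterates stay in $\mathbb D$ and converge to $u_*$.

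**Theorem 3** *For the standard parameters, all $\kappa\ge1$ and all $l\ge1$,*

$$\frac1{20}M\le r(\kappa,l)\le\frac{11}5M,\qquad M=\min\Big\{\kappa^{-1/4},\ \frac{\kappa^{-1/2}}{l\rho_0^{\,l-1}}\Big\}.$$

*Proof* *Lower bound.* Let $t=\|u_0-u_*\|\le M/20$, so that $\xi_{u_*}(u_0-u_*)\le t\le1/20$. The number $R=\lambda_{\min}(\widetilde W(u_*))^{1/2}$ is admissible, and $\eta=\|u_0-u_*\|_*/R\le\sqrt\kappa\,t$. Hence $\theta_l\eta\le1/20$ and $t\eta\le1/400$.

The estimates (15) and (16) do not require $\eta<1$. Since $\theta_{l+m}\le\theta_l$, they give

$$\eta'\le\frac{21}{19}\Big(\frac1{20}+\frac1{361}\Big)<\frac7{120},\qquad\eta''\le\frac7{120}\Big[1+\frac{21}{19}\Big(\frac2{19}+\frac7{113}\Big)\Big]<\frac1{12}.$$

Theorem 2 therefore applies from $u_1$ on.

*Upper bound.* Let $n=2$, $u_*=0$, $\varepsilon=\kappa^{-1/2}$ and $\Lambda=\operatorname{diag}(1,\varepsilon)$. We give two members of $\mathcal F_\kappa$ for which the first half-step leaves $\mathbb D$.

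First, let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $0<s<1$, and $\widetilde F(u)=\Lambda(I+\mathrm isJ)\Lambda u$. Then $\widetilde W\pm\widetilde T\succ0$, so $F\in\mathcal F_\kappa$. By (7), after normalization the upper right block of $Q^l$ is $f(s)J$, where

$$f(s)=\alpha s\rho_0^{\,l-1}U_{l-1}(1-2s^2).$$

For $u_0=(\mathrm ir,0)^{\mathrm T}$, we obtain $\operatorname{Re}u_{1/2}=(0,f(s)r/\varepsilon)^{\mathrm T}$. Since $|f(s)|\to\alpha\theta_l$ as $s\to1$, it follows that $r(\kappa,l)\le\kappa^{-1/2}/(\alpha\theta_l)$.

Second, denote the coordinates by $\zeta_1,\zeta_2$, and let

$$\widetilde F(\zeta)=\Big(\zeta_1+\frac\varepsilon2\zeta_1\zeta_2,\ \ \varepsilon^2\zeta_2+\frac\varepsilon4\zeta_1^2\Big)^{\mathrm T}. \tag{17}$$

Its Jacobian is $\Lambda(I+X)\Lambda$, where $X=\frac12\begin{pmatrix}\varepsilon\zeta_2&\zeta_1\\ \zeta_1&0\end{pmatrix}$. On $\mathbb D$, the Frobenius norm of $X$ is less than $1/\sqrt2$. Hence

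$$\widetilde W\mp\widetilde T=\Lambda\big[I+\operatorname{Re}((1\pm\mathrm i)X)\big]\Lambda\succ0,$$

and $F\in\mathcal F_\kappa$. At $u_0=(r,0)^{\mathrm T}$ we have $\widetilde T(u_0)=0$, so

$$u_{1/2}=u_0-(1-\rho_0^l)\,\widetilde F'(u_0)^{-1}\widetilde F(u_0).$$

The second component of this vector is

$$(1-\rho_0^l)\frac{r^2}{\varepsilon(4-r^2)}\ge\frac{\alpha r^2}{4\varepsilon}.$$

Hence $r(\kappa,l)\le2\alpha^{-1/2}\kappa^{-1/4}$. Both $1/\alpha$ and $2\alpha^{-1/2}$ are less than $11/5$. ∎

**Remark 2** The order $\kappa^{-1/4}$ is reached with $l_0=O(\log\kappa)$, even if all later inner counts equal one. By (17), exact inner solves do no better.

For comparison, take $\widetilde F(\zeta)=(\zeta_1+\zeta_1^2/4,\ \zeta_2/\kappa)^{\mathrm T}$, which also defines a member of $\mathcal F_\kappa$. Here $\gamma Kr^p\ge\kappa r/2$, so the radius of [16] is below $1/(2\kappa)$ for every $p$.

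The affine invariant radii of [8, 9] keep $\|F'(u_*)^{-1}(F'(u)-F'(u_*))\|$ below one. For (17), this matrix has an entry $\zeta_1/(2\varepsilon)$, so in the Euclidean norm those radii are at most $2\kappa^{-1/2}$.

These are worst-case comparisons. For an individual map with a very small Hölder constant, the ball of [16] can be larger than the regions above. The rate (12) holds on that ball as well.

## 4 Semilocal and Global Convergence

Both results of this section use the following relation between residuals and errors.

**Lemma 4** *Let Assumption 1 hold, let $R$ be admissible at $w$, and let $0<t<1$. Then every $v\in\mathbb D$ with $\|v-w\|_w\ge tR$ satisfies*

$$\operatorname{Re}\,(v-w)^*(\widetilde F(v)-\widetilde F(w))>t(1-t)R\,\|v-w\|_w. \tag{18}$$

*In particular, $F$ is injective, and $\|\widetilde F(v)-\widetilde F(w)\|_w'\le t(1-t)R$ implies $\|v-w\|_w<tR$.*

*Proof* Normalize at $w$, and put $e=v/\|v\|$. By convexity of $\mathbb D$, positivity of $\widetilde W$, and (10), the left side of (18) equals

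$$\|v\|\int_0^{\|v\|}e^*\widetilde W(\tau e)e\,\mathrm d\tau\ \ge\ \|v\|\int_0^{tR}\frac{1-\tau/R}{1+\tau/R}\,\mathrm d\tau\ >\ \|v\|\int_0^{tR}\Big(1-\frac{2\tau}R\Big)\mathrm d\tau .$$

The last integral is $t(1-t)R$. Injectivity follows by taking $t$ small, and the final assertion follows from the Cauchy–Schwarz inequality. ∎

**Theorem 4** *Let Assumption 1 hold, let $R_0$ be admissible at $u_0\in\mathbb D$, and suppose that $\rho(Q(u_0))<1$. There is a constant $c_0>0$, depending only on $\alpha$, $\beta$ and $\mu_0=\rho(\widetilde W(u_0)^{-1}\widetilde T(u_0))$, with the following property. If*

$$\|\widetilde F(u_0)\|'_{u_0}\le c_0R_0,$$

*then $F$ has exactly one zero $u_*$ in $\mathbb D$. Moreover, for all positive integers $l_k,m_k$, the iterates lie in $\mathbb D$ and converge to $u_*$ at the rate (12). For the standard parameters, one may take $c_0=1/17$.*

*Proof* Suppose that $\|\widetilde F(u_0)\|'_{u_0}\le t(1-t)R_0$ with $0<t<1$. By (18), $\operatorname{Re}\,(v-u_0)^*\widetilde F(v)>0$ on the sphere $\|v-u_0\|_{u_0}=tR_0$. Brouwer's theorem gives a zero $u_*$ inside this sphere, and Lemma 4 shows that it is unique.

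Write $\chi=\chi(t)$. By (10), the energy norms at $u_0$ and $u_*$ differ by a factor of at most $\sqrt\chi$. Thus $R=(1-t)R_0/\sqrt\chi$ is admissible at $u_*$. Using (10) again,

$$\|u_0-u_*\|_*\le\frac{\chi t}{1-t}R,\qquad\rho(\widetilde W(u_*)^{-1}\widetilde T(u_*))\le\chi\Big(\mu_0+\frac{2t}{1-t}\Big).$$

Let $\mu=(\mu_0+\sqrt{ab})/2$. Choose $t$ so small that the first bound is at most $c(\alpha,\beta,\mu)R$ and the second is at most $\mu$. Then Lemma 1 and Theorem 1 apply, and we may set $c_0=t(1-t)$.

For the standard parameters, take $t=1/15$. Then $t(1-t)>1/17$ and $\chi t/(1-t)=4/49<1/12$, so Theorem 2 applies. ∎

Theorem 3 shows that the unmodified method cannot succeed on the whole ball. A diagonal shift removes this limitation. With the standard parameters and $\lambda\ge0$, define

$$F_\lambda(u)=F(u)+\frac{1+\mathrm i}2\lambda(u-u_0),\qquad\text{so that}\qquad\widetilde F_\lambda(u)=\widetilde F(u)+\lambda(u-u_0).$$

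This map satisfies Assumption 1. Its matrix $\widetilde W$ is shifted by $\lambda I$, and $\widetilde T$ is unchanged.

**Algorithm 1** The shifted MN-PAGSOR method

1. Given $u_0$, numbers $0<d\le r$, and an integer $k_0\ge1$, choose $\lambda_0>0$ with $\lambda_0\ge70\|\widetilde F(u_0)\|/d$. Set $\lambda_k=\lambda_0\big(1+\frac d{70r}\big)^{-k}$.
2. For $k<k_0$, compute $u_{k+1}$ by one step (8) applied to $F_{\lambda_k}$.
3. For $k\ge k_0$, compute $u_{k+1}$ by one step (8) applied to $F$.

**Theorem 5** *Let Assumption 1 hold, let $F(u_*)=0$, and use the standard parameters. Let $\mathbb B$ be the closed Euclidean ball with diameter $[u_0,u_*]$. Suppose that $\|u_0-u_*\|\le r$ and that $\mathbb N(z,d)\subset\mathbb D$ for every $z\in\mathbb B$. Put $\lambda_*=\lambda_{\min}(\widetilde W(u_*))$, and let $k_0$ satisfy*

$$\lambda_{k_0-1}\le\frac{\lambda_*d}{70r}.$$

*Then, for all positive integers $l_k,m_k$, the iterates of Algorithm 1 lie in $\mathbb D$ and satisfy*

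$$\|u_{k_0+j}-u_*\|\le\frac d{20}\Big(\frac23\Big)^j,\qquad j\ge0 .$$

*The rate (12) holds with $\rho_*=\rho_0$.*

*Proof* *Step 1: the path of zeros.* We have $\mathbb B=\{z:\operatorname{Re}\,(z-u_*)^*(z-u_0)\le0\}$. If $\lambda>0$ and $z\in\mathbb D$ is a zero of $F_\lambda$, then (18) gives

$$\lambda\operatorname{Re}\,(z-u_*)^*(z-u_0)=-\operatorname{Re}\,(z-u_*)^*\widetilde F(z)\le0 .$$

So every such zero lies in $\mathbb B$.

Consider the set of $\lambda\ge0$ for which $F_\lambda$ has a zero in $\mathbb B$. It contains $0$, and it is closed because $\mathbb B$ is compact. It is relatively open by the implicit function theorem and the preceding observation. Hence it is all of $[0,\infty)$.

Let $z_k\in\mathbb B$ be the zero of $F_{\lambda_k}$, and let $\|\cdot\|_{(k)}$ be the energy norm defined by $\widetilde W(z_k)+\lambda_kI$. The number $R_k=d\sqrt{\lambda_k}$ is admissible for $F_{\lambda_k}$ at $z_k$.

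*Step 2: following the path.* Put $t=1/64$, so that $t(1-t)>1/70$ and $\chi=\chi(t)=65/63$. The dual of $\|\cdot\|_{(k)}$ is at most $\lambda_k^{-1/2}\|\cdot\|$. By Lemma 4, for $v\in\mathbb D$,

$$\|\widetilde F_{\lambda_k}(v)\|\le\lambda_kd/70\quad\Longrightarrow\quad\|v-z_k\|_{(k)}<R_k/64. \tag{19}$$

The hypothesis of (19) holds for $k=0$ and $v=u_0$. It also holds for $k\ge1$ and $v=z_{k-1}$, because

$$\widetilde F_{\lambda_k}(z_{k-1})=(\lambda_k-\lambda_{k-1})(z_{k-1}-u_0),\qquad\|z_{k-1}-u_0\|\le r .$$

We claim that $\|u_k-z_k\|_{(k)}\le R_k/20$ for $k<k_0$. For $k=0$, this follows from (19). If it holds for $k$, then Theorem 2, applied to $F_{\lambda_k}$, shows that the step stays in $\mathbb D$ and that

$$\|u_{k+1}-z_k\|_{(k)}\le R_k/30. \tag{20}$$

By (19) and (10), applied to $F_{\lambda_{k+1}}$ at $z_{k+1}$,

$$\widetilde W(z_{k+1})+\lambda_{k+1}I\preceq\chi\,(\widetilde W(z_k)+\lambda_{k+1}I)\preceq\chi\,(\widetilde W(z_k)+\lambda_kI).$$

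Also $R_k^2\le\frac{71}{70}R_{k+1}^2$. Hence

$$\|u_{k+1}-z_{k+1}\|_{(k+1)}\le\Big(\frac1{30}\sqrt{\frac{65}{63}\cdot\frac{71}{70}}+\frac1{64}\Big)R_{k+1}<\frac{R_{k+1}}{20},$$

which proves the claim.

*Step 3: removing the shift.* Let $z=z_{k_0-1}$. The number $R=d\sqrt{\lambda_*}$ is admissible for $F$ at $u_*$, and

$$\|\widetilde F(z)\|'_{u_*}\le\lambda_{k_0-1}r/\sqrt{\lambda_*}\le R/70 .$$

Lemma 4 gives $\|z-u_*\|_*<R/64$, and then (10) gives $\widetilde W(u_*)\preceq\chi\widetilde W(z)$. Since $R_{k_0-1}\le R$, (20) yields

$$\|u_{k_0}-u_*\|_*\le\Big(\frac{\sqrt\chi}{30}+\frac1{64}\Big)R<\frac R{20}.$$

Theorem 2 and the inequality $\|\cdot\|\le\|\cdot\|_*/\sqrt{\lambda_*}$ complete the proof. ∎

**Corollary 1** *Let $F\in\mathcal F_\kappa$ and $0<\|u_0-u_*\|\le1-d$, where $0<d<1$. Run Algorithm 1 with the standard parameters and*

$$r=1,\qquad\lambda_0=\frac{70\|\widetilde F(u_0)\|}d,\qquad k_0=1+\Big\lceil\frac{71}d\ln\frac{7000\,\kappa}{d^3}\Big\rceil .$$

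*Then the error is at most $\mathrm{tol}\in(0,1)$ after $O\big(d^{-1}\log(2\kappa/d)+\log(1/\mathrm{tol})\big)$ outer steps, with an absolute implied constant.*

*Proof* The geometric hypotheses of Theorem 5 hold, since $\mathbb B$ lies in the closure of $\mathbb N(u_*,1-d)$.

After normalization at $u_*$, we have $\|\widetilde F'(0)\|\le\sqrt2$. By (10) with $t=1-d$, it follows that $\|\widetilde F'\|\le\sqrt2/d$ on the segment from $u_*$ to $u_0$. In the original coordinates, this gives $\|\widetilde F(u_0)\|\le\sqrt2\,\kappa\lambda_*/d$. Thus $70\lambda_0/(\lambda_*d)\le7000\,\kappa/d^3$. Since $\ln(1+d/70)\ge d/71$, the stated $k_0$ satisfies the condition of Theorem 5. ∎

The only a priori data needed in Corollary 1 are $d$ and the bound $\kappa$. With $l_k=m_k=1$, an outer step costs one Jacobian, two values of $F$, and four solves with a single real positive definite matrix.

## 5 An Example

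We evaluate the bounds analytically for Example 2 of [16], using the standard parameters. Let $h=1/(N+1)$, and let $\mathcal L$ be the five-point matrix with diagonal entries $4$ on the $N\times N$ grid. For a fixed reaction coefficient $q\ge0$, the system is

$$F(u)=qh^2u+\Big(1+\frac{\mathrm i}2\Big)\mathcal Lu+\Big(-1+\frac{\mathrm i}2\Big)h^2\,(u_j\mathrm e^{u_j})_j=0,\qquad u_*=0 .$$

Take $\mathbb D=\{u:\|u\|_\infty<1\}$. We have $\lambda_{\min}(\mathcal L)=8\sin^2(\pi h/2)\ge16h^2$. On $\mathbb D$, the nonlinear term contributes to $F'$ a diagonal matrix of norm at most $\sqrt5\,\mathrm e\,h^2<8h^2$. Hence Assumption 1 holds for every $N$, and

$$\widetilde W(0)=\tfrac32\mathcal L+(q-\tfrac12)h^2I\succeq\mathcal L .$$

Expansion in the sine eigenvectors of $\mathcal L$ gives

$$\max_j(\mathcal L^{-1})_{jj}\le\sum_{i,k=1}^N\frac1{i^2+k^2}\le\frac\pi2(1+\ln N).$$

Since $|v_j|^2\le(\mathcal L^{-1})_{jj}\,v^*\mathcal Lv$, the number $R=[\frac\pi2(1+\ln N)]^{-1/2}$ is admissible at $0$.

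Now let $u_0$ consist of the grid values of $\tau\varphi$, where $\tau>0$ and $\varphi\ne0$ is a fixed smooth function that vanishes on the boundary. Then $\|u_0\|_*=O(\tau)$ uniformly in $N$. Theorem 2 gives convergence, with one inner step per half-step, for amplitudes $\tau$ of order $(1+\ln N)^{-1/2}$.

In the theorem of [16], $\gamma$ is at least of order $h^{-2}$ and $Kr^p$ is at least of order $h^2r$, so $r=O(1)$. Because $\|u_0\|$ is of order $\tau/h$, that theorem covers only amplitudes $\tau=O(h)$. It also requires a number of inner steps at least of order $\ln N$.

Example 1 of [16] contains the term $u^{4/3}$, whose branch point is the solution. That map is not complex differentiable in a neighborhood of $u_*$, and our theorems do not apply to it.

## 6 Conclusion

For holomorphic systems with $W\succ0$ and $T\succeq0$ on a convex domain, the MN-PAGSOR method needs neither a Hölder constant nor a lower bound on the number of inner steps. Convergence of the inner iteration at the solution suffices, and the radius is controlled by the distance to the boundary in the energy norm. For the standard parameters, we determined the worst-case Euclidean radius up to an absolute factor, and showed that a diagonal shift extends convergence to the whole ball at a cost logarithmic in the condition number. Theorem 4 supplies the semilocal analysis left open in [16].

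The numerical constants have not been optimized. Two questions remain open: the best fraction in Theorem 2, which lies between $1/12$ and $1$, and the best dependence on $d$ in Corollary 1.
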